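# Minimax optimality of the average clustering coefficient and its variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Zhao proved central limit theorems for the average clustering coefficient and the sum of weighted triangles in a heterogeneous Erdős–Rényi graph with edge probabilities $n^{-\alpha}w_{ij}$, where $0<\alpha<1$ and $0<\beta\le w_{ij}\le1$. We determine how far other estimators of the two expectations can improve on these statistics in the same model. Each statistic is locally asymptotically minimax, with the exact constant, on every entrywise neighborhood whose radius is of larger order than $n^{-(1-\alpha)/2}$. For $\alpha>1/2$, where the Cramér–Rao bound has the wrong order, this radius is sharp. If $\alpha>1/2$ and the weight matrix is known to have rank at most a fixed $r\ge2$, the largest fraction of the variance that can be removed uniformly, as $n\to\infty$, has exact order $(\log r)^6/r^2$. We also find the order of the variance of the sum of weighted triangles throughout the model, and give two-block examples with a phase transition at any prescribed $\alpha\in(0,1/2]$.

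## 1. Introduction

A large network is usually reported through a few summary statistics. One of the most common is the average clustering coefficient [19], which records how often two neighbors of a vertex are adjacent. Michielan, Litvak and Stegehuis [13] proposed a variant, the sum of weighted triangles, as a detector of latent geometry.

Yuan and Zhao [20] studied both statistics in a heterogeneous Erdős–Rényi graph with edge probabilities of order $p=n^{-\alpha}$, and showed that both are asymptotically normal. The variance of the average clustering coefficient has order $p/n^2$ for $\alpha<1/2$, and the larger order $1/(n^3p)$ for $\alpha>1/2$. The sum of weighted triangles has no such transition in rank-one models.

These theorems supply error bars for the two expectations, and it is natural to ask whether the error bars can be shortened. The term $1/(n^3p)$ looks avoidable. The Cramér–Rao bound does not contain it, and in a graph known to be homogeneous the edge density attains $p/n^2$. One might expect a biased estimator, such as one computed from a denoised adjacency matrix, to remove this term in general.

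We prove that no estimator does. In the model of [20], the whole variance of either statistic, including its constant, is a local minimax lower bound. We then measure the value of a rank assumption when $\alpha>1/2$. For a fixed rank bound $r\ge2$, the asymptotic minimax risk relative to the variance is
$$1-\Theta\big((\log r)^6/r^2\big).$$
Finally, we show that the phase transition of the sum of weighted triangles is governed by a spectral distance from rank one.

The closest lower bounds that we know concern rates. Mossel, Neeman and Sly [14] and Banerjee [2] showed that the parameters of a two-block model cannot be estimated consistently below the Kesten–Stigum threshold. Feng, Jin, Tian and Yan [7] obtained minimax rates for subgraph-based estimators in the $\beta$-model. Thépaut and Verzelen [16] obtained minimax rates for Schatten norms of a noisy matrix, and found that the rate for even norms does not depend on the rank. Our results concern the leading constant and its dependence on the rank.

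Several of our tools come from earlier work. Expanding a likelihood ratio in cycles is the method of Janson [10]. Signed cycles were used for this purpose in [2, 3], a Gaussian limit experiment for several spikes appears in [15], and conditioning the prior in a second moment is used in [4]. Polynomial approximation and moment matching for functionals go back to [12, 6], and were applied to spectra in [11, 16]. The reduction to a normal location problem follows Hájek and Le Cam [17], and the second-order risk for a bounded normal mean is classical [5].

Section 2 defines the model and the risk and states the results. Section 3 contains the proofs.

**Notation.** We write $a\asymp b$ for $a=\Theta(b)$ and $a\sim b$ for $a/b\to1$. The symbol $o_{L^2}(a)$ denotes a random variable with $L^2$ norm $o(a)$. The operator, Frobenius and maximum-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The letter $e$ indexes pairs of vertices, and $X_F=\prod_{e\in F}X_e$ for a set $F$ of pairs. The set of $k$-cycles of the complete graph on $[n]$ is $\mathcal K_k$, and $t$ denotes a triangle. Throughout, $Z$ is standard normal. Constants $c,C$ are positive and may change from line to line.

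## 2. Main results

**Definition 2.1** ([20]). Fix $\alpha,\beta\in(0,1)$, and put $p=n^{-\alpha}$ and $d=np$. Let $\mathcal W$ be the set of symmetric $n\times n$ matrices with zero diagonal and other entries in $[\beta,1]$. Under $\mathbb P_W$, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $\mu_{ij}=pw_{ij}$.

Write $d_i=\sum_jA_{ij}$ and $\mu_i=\sum_j\mu_{ij}$. We consider the classes
$$\mathcal W(W,\rho)=\{W'\in\mathcal W:\|W'-W\|_\infty\le\rho\},$$
$$\mathcal W_r=\{W\in\mathcal W: W\text{ agrees off the diagonal with a symmetric matrix of rank at most }r\}.$$
A *loss* is an even function $\psi:\mathbb R\to[0,\infty)$ that is nondecreasing on $[0,\infty)$.

**Definition 2.2.** For a statistic $S_n$, let $\theta(W)=\mathbb E_WS_n$ and $s^2(W)=\operatorname{Var}_WS_n$. The relative minimax risk on $\mathcal U\subset\mathcal W$ is
$$\mathcal R_n(\mathcal U,\psi)=\inf_{\hat\theta}\sup_{W\in\mathcal U}\mathbb E_W\,\psi\Big(\frac{\hat\theta-\theta(W)}{s(W)}\Big).$$
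The infimum is over all estimators, which may depend on $\mathcal U$, $\alpha$ and $\beta$. We write $\mathcal R_n(\mathcal U)$ when $\psi(x)=x^2$.

The choice $\hat\theta=S_n$ gives $\mathcal R_n(\mathcal U)\le1$. Thus $1-\mathcal R_n(\mathcal U)$ is the fraction of the variance that can be removed uniformly on $\mathcal U$.

### 2.1. The average clustering coefficient

The average clustering coefficient is
$$\overline{\mathcal C}_n=\frac1n\sum_{i}\frac{\sum_{j\ne k}A_{ij}A_{jk}A_{ki}}{d_i(d_i-1)},$$
with the convention $0/0=0$.

**Theorem 2.3.** *Let $S_n=\overline{\mathcal C}_n$, and let $W_n\in\mathcal W$ be arbitrary.*

*(a) If $\rho_n\sqrt{np}\to\infty$, then for every loss $\psi$,*
$$\liminf_{n\to\infty}\mathcal R_n(\mathcal W(W_n,\rho_n),\psi)\ge\mathbb E\psi(Z).$$
*The estimator $S_n$ attains this bound if $\psi$ is bounded or $\psi(x)=x^2$. In particular, $\mathcal R_n(\mathcal W(W_n,\rho_n))\to1$.*

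*(b) If $\alpha>1/2$ and $\rho_n\sqrt{np}$ is bounded, then $\limsup_n\mathcal R_n(\mathcal W(W_n,\rho_n))<1$.*

With $\psi(x)=1\{|x|>a\}$, part (a) says that no other center gives an interval of half-length $a\,s(W)$ a better asymptotic worst-case coverage. This holds even if every edge probability is known in advance up to a relative error $\rho_n$. The Cramér–Rao bound is the variance of the linear part of $S_n$, which is $o(s^2(W))$ when $\alpha>1/2$ by Lemma 3.1 below.

**Corollary 2.4.** *Let $W_n$ have all off-diagonal entries equal to $1$. If $\rho_n\to0$ and $\rho_n\sqrt{np}\to\infty$, then*
$$\inf_{\hat\theta}\sup_{W\in\mathcal W(W_n,\rho_n)}\mathbb E_W\big(\hat\theta-\mathbb E_W\overline{\mathcal C}_n\big)^2\sim\frac6{n^{3-\alpha}}+\frac2{n^{2+\alpha}}.$$

So the phase transition found in [20] belongs to the estimation problem itself. Our next theorem gives the exact order of the improvement that a rank assumption allows.

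**Theorem 2.5.** *Let $S_n=\overline{\mathcal C}_n$ and $\alpha>1/2$. There are $c,C>0$, depending only on $\beta$, such that for every fixed $r\ge2$,*
$$1-C\frac{(\log r)^6}{r^2}\le\liminf_{n\to\infty}\mathcal R_n(\mathcal W_r)\le\limsup_{n\to\infty}\mathcal R_n(\mathcal W_r)\le1-c\frac{(\log r)^6}{r^2}.$$
*Moreover, $\liminf_n\mathcal R_n(\mathcal W_2)\ge c$.*

Thus every bound on the rank permits a strict improvement of the constant, but already rank two forbids an improvement of the rate. The lower bounds use only stochastic block models. We make no claim about the running time of the estimator in the upper bound.

### 2.2. The sum of weighted triangles

The sum of weighted triangles is
$$\mathcal T_n=\sum_{i<j<k}\frac{A_{ij}A_{jk}A_{ki}}{d_id_jd_k}.$$

**Theorem 2.6.** *Theorems 2.3 and 2.5 also hold for $S_n=\mathcal T_n$.*

Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P=(\mu_{ij}/\sqrt{\mu_i\mu_j})$, and put $\Lambda(W)=\sum_{k\ge2}\lambda_k^4$. This quantity measures the distance of $P$ from rank one.

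**Theorem 2.7.** *Uniformly in $W\in\mathcal W$,*
$$\operatorname{Var}_W\mathcal T_n\asymp\frac{1+np^2\Lambda(W)}{(np)^3}.$$

The order $(np)^{-3}$, obtained in [20] for rank-one models, therefore holds exactly when $np^2\Lambda(W)=O(1)$.

**Corollary 2.8.** *Fix $\delta\in[0,1/4)$. Let $n$ be even, let $\chi\in\{\pm1\}^n$ have sum zero, and set $w_{ij}=\frac{1+\beta}2\big(1+\frac{1-\beta}2n^{-\delta}\chi_i\chi_j\big)$ for $i\ne j$. Then*
$$\operatorname{Var}_W\mathcal T_n\asymp(np)^{-3}\big(1+n^{1-2\alpha-4\delta}\big).$$
*The phase transition is at $\alpha=\frac12-2\delta$.*

## 3. Proof of main results

We treat both statistics together, so Theorem 2.6 is proved along with Theorems 2.3 and 2.5. Put $\bar A_e=A_e-\mu_e$ and $\tau_e=\mu_e(1-\mu_e)$. For a triangle $t$ on the vertices $i,j,k$, define
$$c_t=\frac2n\big(\mu_i^{-2}+\mu_j^{-2}+\mu_k^{-2}\big),\quad\kappa=\frac1{nd^2}\qquad\text{if }S_n=\overline{\mathcal C}_n,$$
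$$c_t=\frac1{\mu_i\mu_j\mu_k},\quad\kappa=\frac1{d^3}\qquad\text{if }S_n=\mathcal T_n.$$
Recall that $\mu_t=\mu_{ij}\mu_{jk}\mu_{ki}$. Set
$$\zeta_i=\sum_{t\ni i}\mu_t\frac{\partial c_t}{\partial\mu_i},\qquad\ell_{ij}=\sum_{k\ne i,j}c_{ijk}\mu_{ik}\mu_{jk}+\zeta_i+\zeta_j,$$
$$s_1^2=\sum_tc_t^2\tau_t,\qquad s_2^2=\sum_e\ell_e^2\tau_e,\qquad s_*^2=s_1^2+s_2^2,$$
$$Z_n(X)=\frac1{s_*}\Big(\sum_e\ell_eX_e+\sum_tc_tX_t\Big).$$
Uniformly in $W$,
$$c_t\asymp\kappa,\qquad\ell_e=O(\kappa np^2),\qquad s_1^2\asymp\kappa^2d^3,\qquad s_2^2=O(np^2s_1^2).\tag{1}$$

The first lemma is the expansion of [20], strengthened to $L^2$ and with an error that stays negligible when $s_2$ degenerates. For $\overline{\mathcal C}_n$, our $\ell_{ij}$ is the $e_{ij}/n$ of [20] to leading order. The prefactor $4/n^2$ in the formula for $\sigma_{2n}^2$ there should therefore read $1/n^2$, in agreement with the Erdős–Rényi corollary of that paper.

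**Lemma 3.1.** *Uniformly in $W\in\mathcal W$,*
$$S_n-\theta(W)=s_*Z_n(\bar A)+o_{L^2}(s_1),$$
*and hence $s(W)\sim s_*$. If $W'\in\mathcal W$ and $\|W'-W\|_\infty=O(d^{-1/2})$, then $s(W')\sim s(W)$. In that case, under $\mathbb P_{W'}$ and with the coefficients of $W$,*
$$S_n-\theta(W')=s_*Z_n(A-pW')+o_{L^2}(s_1).$$

**Proof.** For $t=\{i,j,k\}$ put $D_i=\sum_{l\notin t}A_{il}$, and define $D_j,D_k$ likewise. Then $S_n=\sum_tA_t\phi_t$, where
$$\phi_t=\frac2n\sum_{l\in t}\frac1{(D_l+1)(D_l+2)}\qquad\text{or}\qquad\phi_t=\prod_{l\in t}\frac1{D_l+2}.$$
The variables $A_t,D_i,D_j,D_k$ are independent.

Let $\nabla_ef=f|_{A_e=1}-f|_{A_e=0}$ and $\nabla_F=\prod_{e\in F}\nabla_e$. Every function of $A$ has the orthogonal expansion $f=\sum_F(\mathbb E\nabla_Ff)\bar A_F$.

Each difference lowers the degree of the above rational functions by one. Chernoff's bound gives $D_i\ge\beta d/2$ outside an event of probability $e^{-cd}$, also after boundedly many terms are deleted. Hence, if $F$ consists of a fixed number $b$ of edges leaving $t$, then $\|\nabla_F\phi_t\|_{L^2}=O(\kappa d^{-b})$. Since $\mathbb E|D_i-\mu_i|=O(\sqrt d)$, we also have, for $i\in t$ and $l\notin t$,
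$$\mathbb E\phi_t=c_t\big(1+O(d^{-1/2})\big),\qquad\mathbb E\nabla_{il}\phi_t=\frac{\partial c_t}{\partial\mu_i}\big(1+O(d^{-1/2})\big).\tag{2}$$

The part of $\phi_t$ of degree at least $m$ has squared norm at most
$$\sum_{|F|=m}\tau_F\mathbb E(\nabla_F\phi_t)^2=O(\kappa^2d^{-m}).$$
So the part of $S_n$ of degree at least $m+3$ has norm $O(n^3\kappa d^{-m/2})$. This is $o(s_1)$ for a sufficiently large fixed $m$.

For $1\le|F|<m+3$, group the pairs $(F,t)$ into finitely many isomorphism types. A pair contributes only if every edge of $F$ meets $t$. Suppose that $F$ has $a$ edges in $t$ and $b$ edges leaving $t$, and misses $u$ vertices of $t$. There are $O(n^{3-u+b})$ such sets $F$, each with $O(n^u)$ choices of $t$. The contribution of this type has squared norm at most
$$Cn^{3-u+b}p^{a+b}\big(n^u\kappa p^{3-a}d^{-b}\big)^2=C\kappa^2d^3\cdot n^up^{3-a}d^{-b}.$$
There are three cases for the last factor.

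- If $a\ge2$, then $u=0$, and it is $o(1)$ unless $(a,b)=(3,0)$.
- If $a=1$, then $u\le1$, and it is at most $pd^{1-b}$. This is $o(1)$ unless $b=0$.
- If $a=0$, then $u\le2$, and it is at most $pd^{2-b}$. This is $o(1)$ unless $b=1$.

By (2), the three exceptional types give the coefficients $c_t+O(\kappa d^{-1/2})$ and $\ell_e+O(\kappa np^2d^{-1/2})$. These errors contribute $O((d^{-1}+p)\kappa^2d^3)=o(s_1^2)$ to the squared norm.

Passing from $W$ to $W'$ changes the coefficients by errors of the same size, and changes $\tau_e$ by a factor $1+o(1)$. This proves the remaining assertions. ∎

A *cycle polynomial* is an expression
$$f(X)=\sum_eb_eX_e+\sum_{k=3}^m\sum_{\gamma\in\mathcal K_k}b_\gamma X_\gamma$$
with $m$ fixed, $\max_{\gamma\in\mathcal K_k}|b_\gamma|=O(d^{-k/2})$, and
$$\max_e|b_e|=o(d^{-1/2}),\qquad p\sum_eb_e^2=O(1).\tag{3}$$
By (1), $Z_n$ is a cycle polynomial.

**Lemma 3.2.** *Let $f$ be a cycle polynomial and $W_n\in\mathcal W$. If $\operatorname{Var}f(\bar A)\to v$, then $f(\bar A)\Rightarrow\mathcal N(0,v)$.*

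**Proof.** We show that each cumulant of order $q\ge3$ tends to zero. Expand it into joint cumulants of $\bar A_{F_1},\dots,\bar A_{F_q}$, where each $F_i$ is an edge or a cycle. Such a joint cumulant vanishes unless every edge of $H=\bigcup F_i$ is covered at least twice and the family is connected through shared edges. It is always $O(p^{e(H)})$, where $e(H)$ counts the edges of $H$.

Families consisting only of single edges contribute $O(p\sum|b_e|^q)=o(1)$. In every other family, $H$ is a connected union of cycles. Its number of vertices then satisfies $v(H)\le e(H)\le\frac12\sum|F_i|$. An isomorphism type contributes
$$O\big(n^{v(H)}p^{e(H)}d^{-\sum|F_i|/2}\big),$$
with an extra factor $o(1)$ if a single edge occurs. This is $o(1)$ unless all $F_i$ are cycles and both inequalities are equalities. In that case $H$ is a cycle, every $F_i$ equals $H$, and $q=2$. ∎

**Lemma 3.3.** *Fix $k\ge3$ and $K$. Let $N$ and $G$ be symmetric with zero diagonal. Suppose that $G$ is deterministic and that the $N_e$ are independent and centered, with $\mathbb EN_e^2\le Kp$. If $|b_\gamma|\le Kd^{-k/2}$, then*
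$$\Big\|\sum_{\gamma\in\mathcal K_k}b_\gamma\big[(N+G)_\gamma-N_\gamma-G_\gamma\big]\Big\|_{L^2}\le\frac C{\sqrt n}\Big(1+\frac{\|G\|_F}{\sqrt d}\Big)^k.$$
*If $\|G\|_\infty\le Kp$, then also*
$$\Big|2k\sum_{\gamma\in\mathcal K_k}G_\gamma-\operatorname{tr}G^k\Big|\le Cnp^2\|G\|_F^{k-2}.$$
*Here $C$ depends only on $k$ and $K$.*

**Proof.** Let $|G|$ be the matrix of absolute values. The first sum is a combination of orthogonal products $N_F$, where $F$ is a union of $q\ge1$ disjoint paths with $a<k$ edges in all. The rest of the cycle joins the $2q$ ends by paths of lengths $l_1+\dots+l_q=k-a$. So the coefficient of $N_F$ is bounded by a sum of boundedly many terms $Kd^{-k/2}\prod_j(|G|^{l_j})_{x_jy_j}$, where the $x_j,y_j$ are the ends.

Square this, and sum over the ends and the $a-q$ interior vertices of $F$. The result is at most
$$Cd^{-k}p^an^{a-q}\|G\|_F^{2(k-a)}=Cn^{-q}\big(\|G\|_F^2/d\big)^{k-a}.$$

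For the second bound, a closed walk that repeats a vertex $i$ splits into two closed walks at $i$, each of length at least two. Now use $(|G|^a)_{ii}\le\|G_{i\cdot}\|^2\|G\|_F^{a-2}$ and $\|G_{i\cdot}\|^2\le K^2np^2$. ∎

**Lemma 3.4.** *Fix $K$. Let $B$ be symmetric with zero diagonal, $\|B\|_\infty\le K/n$ and $\|B\|\le1/8$. Let $\xi$ be uniform on $\{\pm1\}^n$, and put $J=\frac12\xi^\top B\xi$. Uniformly in $B$,*
$$\mathbb Ee^{2|J|}=O(1),\qquad\log\mathbb Ee^J=\sum_{k\ge2}\frac{\operatorname{tr}B^k}{2k}+o(1).$$

**Proof.** The decoupling inequality [18, Theorem 6.1.1] states that $\mathbb E\varphi(\xi^\top B\xi)\le\mathbb E\varphi(4\xi^\top B\xi')$ for convex $\varphi$ and an independent copy $\xi'$. Let $g,g'$ be independent standard Gaussian vectors. Using $\cosh x\le e^{x^2/2}$ twice, we get
$$\mathbb Ee^{\pm2J}\le\mathbb Ee^{4g^\top Bg'}=\det(I-16B^2)^{-1/2}\le e^{16K^2}.$$
For $J_g=\frac12g^\top Bg$ we have $\mathbb Ee^{aJ_g}=\det(I-aB)^{-1/2}$ when $|a|\le2$. Since $\operatorname{tr}B=0$, both assertions hold for $J_g$.

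The expansions of $\mathbb EJ^q$ and $\mathbb EJ_g^q$ differ only in terms with at most $q-1$ distinct indices. Their difference is therefore $O(1/n)$ for each fixed $q$. The exponential moment bounds allow us to sum the exponential series uniformly. ∎

We now construct the priors. Let all off-diagonal entries of $W$ be at distance $\omega(d^{-1/2})$ from $\beta$ and $1$. Fix $R$. Take numbers $b_e$ satisfying (3) and, for $a\le R$, numbers $|x_a|\le1/4$ and vectors $u_a\in[0,1]^n$. These may depend on $n$. With independent uniform signs $\xi_{ai}$, define a random $W'\in\mathcal W$ by
$$pw'_e=\mu_e+\tau_eh_e,\qquad h_{ij}=b_{ij}+d^{-1/2}\sum_ax_au_{ai}u_{aj}\xi_{ai}\xi_{aj}.\tag{4}$$
We call (4) a *spiked perturbation*. It satisfies $\|W'-W\|_\infty=O(d^{-1/2})$.

Let $L_n$ be the likelihood ratio of the mixture of the laws $\mathbb P_{W'}$ with respect to $\mathbb P_W$. Put
$$b_\gamma=d^{-k/2}\sum_ax_a^k\prod_{i\in\gamma}u_{ai}^2\quad(\gamma\in\mathcal K_k),\qquad U=\sum_eb_e\bar A_e+\sum_{k\ge3}\sum_{\gamma\in\mathcal K_k}b_\gamma\bar A_\gamma.$$
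Write $v_1=\sum b_e^2\tau_e$ and $v_k=\sum_{\gamma\in\mathcal K_k}b_\gamma^2\tau_\gamma$. Then $v:=\operatorname{Var}_WU=v_1+\sum_{k\ge3}v_k$, and
$$v_k\le R^2\max_a|x_a|^{2k}/(2k)\qquad(k\ge3).\tag{5}$$

**Proposition 3.5.** *(i) For every cycle polynomial $f$, under the joint law of $(W',A)$,*
$$f(A-pW)=f(A-pW')+\operatorname{Cov}_W(f(\bar A),U)+o_P(1).$$
*(ii) Under $\mathbb P_W$, the sequence $L_n$ is uniformly integrable and $L_n=e^{U-v/2}+o_P(1)$.*

**Proof.** For each fixed $k$, uniformly in $\gamma\in\mathcal K_k$, we have $\mathbb Eh_\gamma=b_\gamma+o(d^{-k/2})$. Indeed, a product of spike terms around a cycle has nonzero mean only if all its edges use the same index $a$.

We repeatedly use the following fact. Consider a sum over $k$-tuples of vertices whose terms are $O(n^{-k})$ and depend only on the signs at those vertices. Such a sum has variance $O(1/n)$, because disjoint tuples give independent terms.

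(i) Apply Lemma 3.3 given $W'$, with $G_e=\tau_eh_e$, for which $\|G\|_F^2=O(d)$. It shows that $f(A-pW)-f(A-pW')=f(G)+o_P(1)$. The cycle terms of $f(G)$ concentrate by the fact just stated. Its linear term has variance $O(p/d)=O(1/n)$ by (3). Its mean is $\operatorname{Cov}_W(f(\bar A),U)+o(1)$.

(ii) The likelihood ratio given $\xi$ is $L_\xi=\prod_e(1+h_e\bar A_e)$. Let $\xi'$ be an independent copy of $\xi$, with corresponding $h'$. Since $\tau_eh_eh'_e=O(1/n)$,
$$\mathbb E_WL_\xi L_{\xi'}=\prod_e(1+\tau_eh_eh'_e)=\exp\big(X-\tfrac12Y+O(1/n)\big),$$
where $X=\sum\tau_eh_eh'_e$ and $Y=\sum\tau_e^2h_e^2h_e'^2$. We can write
$$X=\sum_e\tau_eb_eh'_e+\frac12\sum_a\xi_a^\top B_a\xi_a,\qquad(B_a)_{ij}=d^{-1/2}x_au_{ai}u_{aj}\tau_{ij}h'_{ij}.$$
The matrices $B_a$ have zero diagonal and entries $O(1/n)$.

Put $y=\sum_e\tau_e^2(\mathbb Eh_e^2)^2=O(1)$. Computing means and using concentration as in (i), we obtain, up to $o_P(1)$ and for each fixed $k\ge3$,
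$$Y=y,\qquad\sum_e\tau_eb_eh'_e=v_1,\qquad\sum_a\frac{\operatorname{tr}B_a^2}4=\frac y2,\qquad\sum_a\frac{\operatorname{tr}B_a^k}{2k}=v_k.\tag{6}$$
Here closed walks with repeated vertices contribute $O(1/n)$ to $\operatorname{tr}B_a^k$. The same computation gives $|\operatorname{tr}B_a^k|\le R\,16^{-k}+o_P(1)$. Taking a large fixed even $k$ shows that the event
$$\Omega=\Big\{\xi':\max_a\|B_a\|\le\tfrac18,\ \Big|\sum_e\tau_eb_eh'_e-v_1\Big|\le1\Big\}$$
has probability $1-o(1)$.

Let $\tilde L=\mathbb E_\xi[1_\Omega(\xi)L_\xi]$, so that $\mathbb E_W|L_n-\tilde L|=o(1)$. Lemma 3.4, applied given $\xi'$, shows that $\mathbb E[1_\Omega(\xi')e^{2X}]=O(1)$. It also evaluates $\mathbb E_\xi e^X$, and on $\Omega$ the resulting trace series is dominated by a geometric series. Hence (6) gives
$$\mathbb E_W\tilde L^2\le e^{-y/2}\mathbb E[1_\Omega(\xi')e^X]+o(1)=e^v+o(1).\tag{7}$$
This proves uniform integrability.

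We finish by the argument of [10]. Let $U_m$ be the truncation of $U$ to cycles of length at most $m$. Any subsequence has a further subsequence along which every $v_k$ converges and $(\tilde L,U_3,U_4,\dots)$ converges in law, say to $(L^*,U_3^*,U_4^*,\dots)$. Write $a_m=\lim\operatorname{Var}U_m$. By (5), $a_m$ increases to $a=\lim v$.

By Lemma 3.2 and (i), the limit law of $U_m$ is $\mathcal N(0,a_m)$ under $\mathbb P_W$ and $\mathcal N(a_m,a_m)$ under the mixture. Uniform integrability then gives $\mathbb E[L^*\mid U_m^*]=e^{U_m^*-a_m/2}$. By (7),
$$\mathbb E\big(L^*-e^{U_m^*-a_m/2}\big)^2\le e^a-e^{a_m}\longrightarrow0\qquad(m\to\infty).$$
Since $U_m\to U$ in $L^2$ uniformly in $n$, part (ii) follows. ∎

Call a loss *regular* if it is Lipschitz and constant outside a bounded interval. Let $\mathcal B(\pi,\psi)$ be the Bayes risk for estimating $z$ from one $\mathcal N(z,1)$ observation, with prior $\pi$ and loss $\psi$. For regular $\psi$, moving the mass of $\pi$ by an average distance $\delta$ changes $\mathcal B(\pi,\psi)$ by at most $(\operatorname{Lip}\psi+\sup\psi)\delta$.

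**Lemma 3.6.** *Let $\psi$ be regular, and let $\pi$ be a prior on a fixed finite set. For each $z$ in this set, suppose that there is a spiked perturbation of $W$, with values in $\mathcal U$, whose statistic $U^z$ satisfies*
$$U^z=zZ_n(\bar A)+Y^z+o_{L^2}(1).$$
*Here $Y^z$ is the part of $U^z$ formed by cycles of length at least four. If $\limsup_n\|Y^z-Y^{z'}\|_{L^2}\le\varepsilon$ for all $z,z'$, then*
$$\liminf_n\mathcal R_n(\mathcal U,\psi)\ge\mathcal B(\pi,\psi)-\varepsilon\sup\psi.$$

**Proof.** Consider the perturbation indexed by $z$. By uniform integrability, the first expansion of Lemma 3.1 remains valid in probability under the mixture. Subtract the second expansion, and apply Proposition 3.5(i) to $Z_n$. This gives
$$\frac{\theta(W')-\theta(W)}{s(W)}=z+o_P(1),\qquad\frac{s(W')}{s(W)}\to1.$$

For any estimator put $\hat z=(\hat\theta-\theta(W))/s(W)$. Since $\psi$ is regular, the maximal risk of $\hat\theta$ is at least
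$$\sum_z\pi_z\mathbb E_W[L_n^z\psi(\hat z-z)]-o(1)\ge\mathbb E_W\Psi\big((L_n^z)_z\big)-o(1),$$
where $\Psi(y)=\inf_a\sum_z\pi_zy_z\psi(a-z)$. The error is uniform over estimators. The function $\Psi$ is positively homogeneous, and $|\Psi(y)-\Psi(y')|\le\sup\psi\sum_z\pi_z|y_z-y'_z|$.

Pass to a subsequence along which all covariances converge. By Lemma 3.2, (5) and Proposition 3.5,
$$(L_n^z)_z\Rightarrow\big(e^{zZ-z^2/2}M_z\big)_z,\qquad M_z=\exp\big(Y_*^z-\tfrac12\operatorname{Var}Y_*^z\big).$$
The vector $(Y_*^z)$ is centered Gaussian and independent of $Z$. Pinsker's inequality gives $\mathbb E|M_z-M_{z'}|\le\varepsilon$.

Replace all the $M_z$ by a single one, at a cost of at most $\varepsilon\sup\psi$. That factor has mean one and is independent of $Z$. What remains is $\mathbb E\Psi((e^{zZ-z^2/2})_z)=\mathcal B(\pi,\psi)$. Fatou's lemma completes the proof. ∎

The last lemma gives our upper bounds. Put $Z^\triangle=s_1^{-1}\sum_tc_t\bar A_t$.

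**Lemma 3.7.** *Let $\alpha>1/2$. Suppose that a possibly randomized statistic $V$ satisfies $\mathbb E_WV^2\le B$ and $\mathbb E_W[VZ^\triangle]\ge c_0>0$ for all $W\in\mathcal U$ and all large $n$. Then $\limsup_n\mathcal R_n(\mathcal U)\le1-c/B$, where $c$ depends only on $c_0$ and $\beta$.*

**Proof.** By (1) and Lemma 3.1, $(S_n-\theta(W))/s(W)=Z^\triangle+o_{L^2}(1)$ and $s(W)\asymp\kappa d^{3/2}$. The estimator $S_n-\eta\kappa d^{3/2}V$ therefore has relative risk at most $1-c\eta+C\eta^2B+o(1)$. Take $\eta=c/(2CB)$. Conditional expectation given $A$ removes the randomization without increasing the risk. ∎

### 3.1. Proof of Theorem 2.3 and Corollary 2.4

(a) We may assume $\rho_n\le1$. Let $W$ have off-diagonal entries $(1-\rho_n/2)(W_n)_{ij}+\rho_n(1+\beta)/4$. These are at distance at least $\rho_n(1-\beta)/4$ from $\beta$ and $1$. Every spiked perturbation of $W$ lies in $\mathcal W(W_n,\rho_n)$ for large $n$.

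We first find bounded numbers $y_l$ and vectors $u_l\in[0,1]^n$ such that
$$\frac{c_t}{s_*}=d^{-3/2}\sum_{l=0}^3y_l\prod_{i\in t}u_{li}^2.\tag{8}$$
For $\mathcal T_n$ one term suffices, with $u_i^2=\min_j\mu_j/\mu_i$. For $\overline{\mathcal C}_n$, put $f_i=(\min_j\mu_j/\mu_i)^2$ and $u_{li}^2=(1+lf_i)/4$, and use the identity
$$f_i+f_j+f_k=\sum_{l=0}^3a_l(1+lf_i)(1+lf_j)(1+lf_k),\qquad(a_l)=\big(-\tfrac{11}6,3,-\tfrac32,\tfrac13\big).$$
In both cases the $y_l$ are bounded because $s_*\ge c\kappa d^{3/2}$.

Fix a finitely supported prior $\pi$ and a large integer $J$. For $z$ in the support of $\pi$, take $b_e=z\ell_e/s_*$. For each $l$, take $J$ spikes with vector $u_l$ and strength $x=(zy_l/J)^{1/3}$.

By (8), the edge and triangle part of $U^z$ is exactly $zZ_n(\bar A)$. By (5),
$$\|Y^z\|_{L^2}^2\le\sum_{k\ge4}16J^2(C/J)^{2k/3}=O(J^{-2/3}).$$
Apply Lemma 3.6 and let $J\to\infty$. For regular $\psi$, the lower limit of the risk is at least $\mathcal B(\pi,\psi)$.

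The prior $\mathcal N(0,a^2)$ has Bayes risk $\mathbb E\psi(aZ/\sqrt{1+a^2})$, since its posterior is normal and $\psi$ is even and nondecreasing in $|x|$. Approximating this prior by finite ones and letting $a\to\infty$ gives the bound $\mathbb E\psi(Z)$. Any loss is, almost everywhere, an increasing limit of regular losses that lie below it. This proves the lower bound in general.

Attainment is immediate for $\psi(x)=x^2$. For bounded losses it follows from Lemmas 3.1 and 3.2, which hold along every sequence in $\mathcal W$.

(b) Put $V=d^{-3/2}\sum_t(A-pW_n)_t$, and let the true matrix be $W'\in\mathcal W(W_n,\rho_n)$. Then $G=p(W'-W_n)$ has $\|G\|_F=O(\sqrt d)$. By Lemma 3.3,
$$V=d^{-3/2}\sum_t(A-pW')_t+\tfrac16d^{-3/2}\operatorname{tr}G^3+o_{L^2}(1).$$
The middle term is deterministic and bounded. Since $c_t\asymp\kappa$, the first term has covariance at least $c$ with $Z^\triangle$. Lemma 3.7 applies. ∎

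For Corollary 2.4, the definitions give $c_t\sim6/(nd^2)$ and $\ell_e\sim2/n^2$, uniformly on the neighborhood. Hence $s_1^2\sim6/(n^3p)$ and $s_2^2\sim2p/n^2$ there, and part (a) gives the result. ∎

### 3.2. Proof of Theorem 2.5

**(a) The lower bound on the risk.** Let $W$ have constant off-diagonal entries $w=(1+\beta)/2$. We use spiked perturbations with $b_e=0$, $u_{ai}=1$ and $R\le r-1$. These lie in $\mathcal W_r$.

Write $\Sigma_k=\sum_ax_a^k$. Since $\alpha>1/2$, the expansion required in Lemma 3.6 holds with
$$z=\sqrt{w^3/6}\;\Sigma_3,\qquad\|Y^z-Y^{z'}\|_{L^2}^2\le\sum_{k\ge4}\frac{(\Sigma_k-\Sigma_k')^2}{2k}.\tag{9}$$
We need $\Sigma_3$ to range over a long interval while the higher power sums stay almost fixed. It suffices to treat large $r$, since otherwise the bound is trivial for large $C$.

Put $m=\lfloor(\log r)/10\rfloor$, $x_*=e^{-50}$ and $l_m=\operatorname{lcm}(1,\dots,m)$. Define a *packet* to be the multiset that contains, for $1\le j\le m$, the number $(-1)^{j+1}x_*j/m$ with multiplicity
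$$\nu_j=\binom{2m}{m+j}\Big(\frac{l_m}j\Big)^3.$$
Since $l_m\le3^m$ [9], its size $\nu=\sum_j\nu_j$ satisfies
$$\nu\le1.21\binom{2m}ml_m^3\le e^{5m}\le\sqrt r.$$
For odd $k\ge3$, the $k$-th power sum of a packet is
$$\Big(\frac{x_*}m\Big)^kl_m^3\sum_{j=1}^m(-1)^{j+1}\binom{2m}{m+j}j^{k-3}.$$
The $2m$-th difference of a polynomial of degree below $2m$ vanishes. Thus $\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}j^l=0$ for $0\le l<2m$. It follows that the power sums of odd order $5\le k\le2m+1$ are zero, and that the third power sum is
$$\Delta=\frac{x_*^3l_m^3}{2m^3}\binom{2m}m\ge\frac{x_*^3\nu}{3m^3}.$$

Let $J=\lfloor(r-1)/(2\nu)\rfloor$, so that $J\ge r/(4\nu)\ge\sqrt r/4$. Take $J$ packets, and $J$ further packets scaled by $2^{-l/3}$ for $l=1,\dots,J$. Multiply each of these $2J$ packets by a sign of our choice, and use their elements as the $x_a$. Then
$$\Sigma_3=\Delta\Big(\sum_{l=1}^J\epsilon_l+\sum_{l=1}^J\epsilon_l'2^{-l}\Big),\qquad\epsilon_l,\epsilon'_l\in\{\pm1\}.$$
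These values form a grid of spacing $2^{1-J}\Delta$ across $[-J\Delta,J\Delta]$.

The even power sums do not depend on the signs. The odd ones of order $5\le k\le2m+1$ vanish, and always $|\Sigma_k|\le rx_*^k$. By (9) we may take
$$\varepsilon=rx_*^{2m+2}\le r^{-9}.$$

Put $z_*=\sqrt{w^3/6}\,J\Delta$, so that $cr/(\log r)^3\le z_*\le r$. The van Trees inequality [8] bounds the quadratic Bayes risk in the model $\mathcal N(z,1)$ below by $1/(1+I)$, where $I$ is the Fisher information of the prior. For the density $z_*^{-1}\cos^2(\pi z/2z_*)$ on $[-z_*,z_*]$, we have $I=\pi^2/z_*^2$.

On this interval, the regular loss $\min(x^2,4z_*^2)$ has the same Bayes risk as $x^2$, because estimators may be projected onto the interval. Round the prior to our grid and apply Lemma 3.6. We obtain
$$\liminf_n\mathcal R_n(\mathcal W_r)\ge1-\frac{\pi^2}{z_*^2}-Cr^2\big(2^{-J}\sqrt r+r^{-9}\big)\ge1-C\frac{(\log r)^6}{r^2}.$$

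For $r=2$, use one spike $x_1=\pm1/4$ and the uniform prior on the two resulting values $\pm z$. The Bayes risk is at least $z^2(1-z^2(1+z^2))\ge z^2/2$. By (9) we may take $\varepsilon=10^{-3}$. With the loss $\min(x^2,4z^2)$, Lemma 3.6 gives a positive lower bound.

**(b) The upper bound on the risk.** We construct a statistic $V$ for Lemma 3.7 with $B=Cr^2/(\log r)^6$. All estimates are uniform on $\mathcal W_r$. Terms written with $O$ or $o$ may depend on the fixed $r$, but $c$ and $C$ do not.

*Step 1: a preliminary fit.* Split $[n]$ into three parts of nearly equal size. In this construction, all matrices are set to zero on pairs inside a part. Assign each observed edge independently to $A^{(1)}$ or $A^{(2)}$, with probability $1/2$ each.

On each of the three blocks between different parts, let $\hat M$ minimize the operator norm distance to $2A^{(1)}$ among matrices of rank at most $r$ with entries in $[0,p]$. Extend $\hat M$ symmetrically, and put $E=pW-\hat M$.

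The three blocks of $E$ are independent, $\|E\|_\infty\le p$, and $\operatorname{rank}E\le12r$. The true block is a competitor in the minimization. So on each block, the norm of $E$ is at most twice that of $2A^{(1)}-pW$.

We use the following bound from [1, Corollary 3.12 and Remark 3.13]. If a symmetric $n\times n$ matrix $X$ has independent centered entries bounded by $2$, and $\max_i\sum_j\mathbb EX_{ij}^2\le\sigma^2$, then $\mathbb P(\|X\|>C\sigma+a)\le ne^{-ca^2}$ for $a\geq0$, with absolute constants. Thus, for an absolute constant $K\ge1$,
$$\mathbb P(\|E\|>K\sqrt d)=n^{-\omega(1)}.\tag{10}$$
Since $\|E\|_F\le d$ always, all moments of $\|E\|_F/\sqrt d$ are $O(1)$.

*Step 2: estimating the traces of $E$.* Given $A^{(1)}$, the entries of $A^{(2)}$ are independent, and
$$\mathbb E[2A_e^{(2)}\mid A^{(1)}]=\mu_e+H_e,\qquad H_e=-\frac{\mu_e}{1-\mu_e/2}\Big(A_e^{(1)}-\frac{\mu_e}2\Big).$$
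We have $\|H\|_\infty\le2p$ and $\mathbb E\|H\|_F^{2j}=O((n^2p^3)^j)$ for each fixed $j$. This is $o(d^j)$ because $\alpha>1/2$.

Write $2A^{(2)}-\hat M=E+H+N$. Given $A^{(1)}$, the $N_e$ are independent and centered, with variance at most $4p$. On pairs between different parts, $\mathbb EN_e^2\sim2\mu_e$. Define
$$V_k=2k\,d^{-k/2}\sum_{\gamma\in\mathcal K_k}(2A^{(2)}-\hat M)_\gamma,\qquad Q_k=2k\,d^{-k/2}\sum_{\gamma\in\mathcal K_k}N_\gamma.$$
Apply both parts of Lemma 3.3 conditionally, with $G=E+H$. Together with
$$|\operatorname{tr}(E+H)^k-\operatorname{tr}E^k|\le k\|H\|_F(\|E\|_F+\|H\|_F)^{k-1},$$
this yields
$$V_k=Q_k+d^{-k/2}\operatorname{tr}E^k+o_{L^2}(1),\qquad\mathbb EQ_k^2\le2k\,4^k.\tag{11}$$

*Step 3: the second moment.* Let $q$ be the largest odd integer not exceeding $\max(1,(\log r)/12)$, and let $T_q$ be the Chebyshev polynomial of degree $q$. Set
$$g(x)=\Big(\frac{K\,T_q(x/K)}{T_q'(0)}\Big)^3=\sum_{k=3}^{3q}g_kx^k,\qquad V=\sum_{k=3}^{3q}g_kV_k.$$
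Then $g_3=1$. Since $|T_q'(0)|=q$, we have $|g|\le K^3/q^3$ on $[-K,K]$. The absolute values of the coefficients of $T_q$ sum to at most $(1+\sqrt2)^q$, so $\sum|g_k|\le K^3(1+\sqrt2)^{3q}$. By (11),
$$V=\sum_kg_kQ_k+\operatorname{tr}g(E/\sqrt d)+o_{L^2}(1).\tag{12}$$
The first term has $L^2$ norm at most $K^3e^{6q}\le C\sqrt r$. By (10) and the rank bound, the second has $L^2$ norm at most $12K^3r/q^3+o(1)$. Hence $\mathbb EV^2\le Cr^2/(\log r)^6$ for large $n$.

*Step 4: the covariance.* A triangle with two vertices in one part has an edge independent of everything in (12). So only triangles with one vertex in each part contribute to $\mathbb E[VZ^\triangle]$.

On the edges of such a triangle, $\bar A_e-N_e/2$ is a function of $A_e^{(1)}$. Therefore $\mathbb E[\bar A_tN_\gamma]=0$ unless $\gamma=t$, and $\mathbb E[\bar A_tN_t]\sim\mu_t$. By (1),
$$\mathbb E\Big[Z^\triangle\sum_kg_kQ_k\Big]=\mathbb E[Z^\triangle Q_3]\ge c.$$

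It remains to show that $\mathbb E[Z^\triangle\operatorname{tr}E^k]=o(d^{k/2})$ for each fixed $k$. Write $E=E'+E''$, where $E'$ contains the entries between the first two parts. The terms $\operatorname{tr}(E')^k$ and $\operatorname{tr}(E'')^k$ are uncorrelated with $Z^\triangle$. By cyclicity of the trace, every other term in the expansion of $\operatorname{tr}E^k$ has the form
$$\operatorname{tr}\big((E')^{a_1}(E'')^{b_1}\cdots(E')^{a_h}(E'')^{b_h}\big)=\langle\Phi,\Gamma\rangle,\qquad a_i,b_i\ge1.$$
Here $\Phi$ and $\Gamma$ are arrays indexed by $(x_1,y_1,\dots,x_h,y_h)$, with entries $\prod_i((E')^{a_i})_{x_iy_i}$ and $\prod_i((E'')^{b_i})_{y_ix_{i+1}}$, where $x_{h+1}=x_1$. With $a=\sum a_i$, their Euclidean norms are at most $\|E\|_F^a$ and $\|E\|_F^{k-a}$.

For $i,j,l$ in the first, second and third parts, independence of the blocks gives
$$\mathbb E\big[\bar A_{ij}\bar A_{jl}\bar A_{li}\langle\Phi,\Gamma\rangle\big]=\big\langle\mathbb E[\bar A_{ij}\Phi],\mathbb E[\bar A_{jl}\bar A_{li}\Gamma]\big\rangle.$$
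By Bessel's inequality,
$$\sum_{i,j}\|\mathbb E[\bar A_{ij}\Phi]\|^2\le p\,\mathbb E\|\Phi\|^2,\qquad\sum_{i,j,l}\|\mathbb E[\bar A_{jl}\bar A_{li}\Gamma]\|^2\le p^2\,\mathbb E\|\Gamma\|^2.$$
The Cauchy–Schwarz inequality and $c_t/s_1=O(d^{-3/2})$ now give
$$|\mathbb E[Z^\triangle\langle\Phi,\Gamma\rangle]|=O\big(d^{-3/2}\sqrt{np^3}\,d^{k/2}\big)=O(d^{k/2}/n).$$
Thus $\mathbb E[VZ^\triangle]\ge c$ for large $n$, and Lemma 3.7 completes the proof. ∎

### 3.3. Proof of Theorem 2.7 and Corollary 2.8

Let $\varphi_i=(\mu_i/\sum_j\mu_j)^{1/2}$ and $P_0=P-\varphi\varphi^\top$. Then $P_0\varphi=0$, $P^k=\varphi\varphi^\top+P_0^k$, and $\|P_0^2\|_F^2=\Lambda(W)$. For $\mathcal T_n$, the definition of $\ell_{ij}$ reads
$$\ell_{ij}=\frac{(P^2)_{ij}}{\sqrt{\mu_i\mu_j}}-\frac{(P^3)_{ii}}{2\mu_i}-\frac{(P^3)_{jj}}{2\mu_j}.$$
Put $y_i=(P_0^3)_{ii}/\varphi_i$. The rank-one terms cancel, and for $i\ne j$ we get
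$$\sqrt{\mu_i\mu_j}\,\ell_{ij}=\Xi_{ij},\qquad\Xi=P_0^2-\tfrac12(y\varphi^\top+\varphi y^\top).$$
The two terms of $\Xi$ are orthogonal in the Frobenius inner product, since $P_0\varphi=0$. Hence
$$\Lambda(W)\le\|\Xi\|_F^2\le\Lambda(W)+\|y\|^2.$$
The entries of $P_0$ are $O(1/n)$ and $\varphi_i^2\asymp1/n$, so
$$\|y\|^2\le Cn\sum_i\|(P_0)_{i\cdot}\|^2\|(P_0^2)_{i\cdot}\|^2\le C\Lambda(W).$$
Thus $\|\Xi\|_F^2\asymp\Lambda(W)$. The diagonal of $\Xi$ contributes only $O(1/n)$ to this squared norm. Since $s_2^2\asymp pd^{-2}\sum_{i\ne j}\Xi_{ij}^2$ and $s_1^2\asymp d^{-3}$, Lemma 3.1 proves Theorem 2.7.

In Corollary 2.8, put $\epsilon=(1-\beta)n^{-\delta}/2$. Then
$$P=\frac{\mathbf 1\mathbf 1^\top+\epsilon\chi\chi^\top-(1+\epsilon)I}{n-1-\epsilon}.$$
Its eigenvalues are $1$, one eigenvalue $\epsilon+O(1/n)$, and $n-2$ eigenvalues of size $O(1/n)$. Hence $\Lambda(W)\asymp n^{-4\delta}$, and the corollary follows. ∎

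## References

[1] Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2479–2506.

[2] Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.* 23. arXiv:1609.02854.

[3] Banerjee, D. and Ma, Z. (2017). Optimal hypothesis testing for stochastic block models with growing degrees. arXiv:1705.05305.

[4] Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. *Conference on Learning Theory*.

[5] Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.

[6] Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

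[7] Feng, Q., Jin, J., Tian, Y. and Yan, T. (2026). Subgraph counting estimation for the β-model in sparse networks. arXiv:2607.05273.

[8] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

[9] Hanson, D. (1972). On the product of the primes. *Canad. Math. Bull.* 15, 33–37.

[10] Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4, 369–405.

[11] Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45, 2218–2247.

[12] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

[13] Michielan, R., Litvak, N. and Stegehuis, C. (2022). Detecting hyperbolic geometry in networks: why triangles are not enough. *Phys. Rev. E* 106, 054303.

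[14] Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 431–461.

[15] Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42, 225–254.

[16] Thépaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

[17] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[18] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[19] Watts, D. J. and Strogatz, S. H. (1998). Collective dynamics of 'small-world' networks. *Nature* 393, 440–442.

[20] Yuan, M. and Zhao, X. (2023). Asymptotic distributions of the average clustering coefficient and its variant. arXiv preprint.
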